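# Exact Control of Waves by Forces on a Random Interface: A Three-Crossing Condition on Closed Manifolds without Conjugate Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the wave equation on a closed Riemannian manifold of dimension at least two. The only control input is a scalar force spread over a hypersurface, called the interface. The interface is a small smooth random deformation of a prescribed one, with an explicit law, and geodesics are assumed to have no conjugate points within the time horizon. Each oblique crossing of the interface links a ray with its mirror image, so that traveling waves are organized into trees. It is proved that, almost surely, the system is exactly controllable if every ray crosses the interface obliquely at three distinct points. If there are also no geodesic loops within the horizon, a uniform surplus of control variables on finite trees suffices. A weighted form of this count, over trees of distinct non-tangent rays, is necessary for every interface. Finally, for almost every deformation of any arc on a closed negatively curved surface, the restrictions of all normalized eigenfunctions are shown to be bounded below in $L^2$.

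## 1 Introduction

Rods, strings and membranes are standard models in the control of distributed systems. A basic question is where the forces must act, and for how long, to produce a prescribed motion. Kostin and Gavrikov [1, 2] considered a uniform rod driven by end loads and by a stress that is constant on each of several equal elements. Such a stress acts only through its jumps, that is, through forces on the interfaces between elements. They arranged the traveling waves on a mesh, compared the numbers of unknowns and equations, and found that the critical time is twice the travel time across one element. Interface forces alone are weaker. A ring of unit length is never exactly controllable from finitely many points $x_j$, because all $\sin 2\pi kx_j$ can be made small at once; see [3] for related small divisors.

In higher dimensions, a force on an open region controls the body if every ray meets that region [4]. Galkowski and Léautaud [5] proved the analogue for a hypersurface met transversally by every ray, but they use a layer of dipoles together with the force. For a force alone, Jaffard, Tucsnak and Zuazua [6] showed that damping on an interior curve of a strictly convex plane domain never gives uniform decay. The difficulty is that a wave and its mirror image can cancel on the interface.

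This difficulty is present even for single eigenfunctions. Uniform lower bounds for their restrictions are known for curved hypersurfaces in flat tori of dimensions two and three [7]. Under dynamical hypotheses they hold along subsequences of density close to one [8]. On negatively curved surfaces they hold if the normal derivative is measured as well [9].

We show that a count of unknowns and equations, in the spirit of [1], governs almost every interface on a closed manifold of dimension at least two, provided no conjugate points occur within the horizon. "Almost every" refers to the law (3) below. Three oblique crossings at distinct points on each ray then replace the dipole layer of [5]. The same method removes the normal derivative from the bound of [9] for almost every curve.

The proof shows that the network of mirror rays has few short cycles, and that fine corrugations give its links independent phases. The reflection operators are those of Toth and Zelditch [10]. The use of random phases is modeled on random signings of graphs [11, 12], and the perturbation by interpolating polynomials on Kaloshin and Hunt [13].

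## 2 Statement of the Control Problem

### 2.1 Motions and Control Forces

Let $M$ be a smooth closed connected Riemannian manifold of dimension $d=n+1\ge2$. An *interface* is a nonempty smooth compact embedded two-sided hypersurface $\Sigma$. It may be disconnected and may have a boundary, called its rim. The displacement $v$ obeys

$$v_{tt}-\Delta v=f\,\delta_\Sigma,\qquad f\in L^2((0,T)\times\Sigma).\tag{1}$$

The state $(v,v_t)$ is continuous in time with values in $L^2\times H^{-1}$. The system is *exactly controllable* if any two states in $H^1\times L^2$ can be joined in time $T$ by a force whose norm is bounded by a constant times the sum of their norms.

For a smooth free wave $w$, the increment of $\langle v_t,w\rangle-\langle v,w_t\rangle$ equals $\int_0^T\!\int_\Sigma f\bar w$. By the Hahn–Banach theorem, exact controllability is therefore equivalent to

$$\|(w,w_t)|_{t=0}\|_{L^2\times H^{-1}}\le C\|w\|_{L^2((0,T)\times\Sigma)}\tag{2}$$

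for all smooth free waves.

### 2.2 Random Interfaces

Fix an interface $\Sigma_0$ and identify it with a submanifold of the ball $|y|\le1/2$ in some $\mathbb R^K$. Let $(x,y)$ be normal coordinates along $\Sigma_0$. Choose $\chi\in C_c^\infty((-1,1)^K)$, $\chi\ge0$, whose integer translates sum to one. For an integer $p\ge1$ put

$$h=2^{-p},\qquad \rho=e^{-\sqrt p},\qquad \chi_c(y)=\chi(y/\rho-c),\quad c\in\mathbb Z^K.$$

The random interface $\Sigma$ is the graph $x=\phi(y)$, where

$$\phi=\delta\sum_{\alpha\in\mathbb N_0^K}a_\alpha y^\alpha+\sum_{p\ge1}\psi_p,\qquad \psi_p=\delta\,\frac h\rho\sum_c b_{p,c}\,\chi_c.\tag{3}$$

The coefficients $a_\alpha$, $b_{p,c}$ are independent and uniform on $[-1,1]$. For every $k$ we have $\|\phi\|_{C^k}\le C_k\delta$. The number $\delta>0$ is fixed and small enough for all these graphs to be interfaces.

We write $\Sigma_p$ for the graph of $\phi-\psi_p$. It differs from $\Sigma$ by $O(h^{1/2})$ in every $C^k$ norm.

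### 2.3 Meshes of Rays and Main Results

A *ray* is a unit speed geodesic $\gamma:[0,T]\to M$, identified with its initial point in $S^*M$. At a contact with $\Sigma$, let $\vartheta$ be the angle between the ray and the normal line. The contact is an *oblique crossing* if $0<t<T$, the point is not on the rim, and $0<\vartheta<\pi/2$.

At an oblique crossing, the *mirror ray* passes through the same point at the same time, with the normal velocity reversed. We say that the two rays are joined by an *edge*. An edge is described by its time, its *point* $y$, and the common tangential covector. Thus edges form an open subset $\mathcal E$ of $(0,T)\times T^*\Sigma_0$.

A *path* moves from ray to ray along edges and never uses the same edge twice in succession. The paths starting at a given ray are the vertices of a tree. Each vertex carries the ray at which its path ends, and different vertices may carry the same ray. A *mesh* is a finite subtree. Its *outer edges* join it to the rest of the tree.

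Each edge supplies a control variable, and each vertex carries a wave to be controlled. A mesh with $N$ vertices and $N_o$ outer edges therefore has surplus $N_o-1$. The *surplus condition* requires a compact set $\mathcal K\subset\mathcal E$ and $\sigma>0$ such that

$$\text{every mesh with $N$ vertices has at least $\sigma N$ outer edges in }\mathcal K.\tag{4}$$

**Theorem 1.** *Suppose that no geodesic segment of length at most $T$ has conjugate endpoints. For almost every interface (3), if each ray crosses $\Sigma$ obliquely at three distinct points, then (1) is exactly controllable in time $T$.*

By compactness, the crossing condition passes from $\Sigma_0$ to all interfaces (3) when $\delta$ is small. The hypothesis on conjugate points holds for every metric when $T$ is small, and for every $T$ in nonpositive curvature.

**Theorem 2.** *(i) Suppose that there are no conjugate points and no geodesic loops within length $T$. For almost every interface (3), condition (4) implies exact controllability in time $T$.*

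*(ii) For any metric and any interface, exact controllability implies that there is $\sigma>0$ with*

$$\sum\frac1{\cos\vartheta}\ge\sigma N\tag{5}$$

*for every mesh of $N$ distinct rays, none of them tangent to $\Sigma$. The sum runs over the contacts of these rays with $\Sigma$ that are not used by edges of the mesh.*

Conditions (4) and (5) differ only in their treatment of coinciding rays and of degenerate or nearly degenerate contacts. Part (ii) also explains the number three. Rays with only two crossings form chains, and a piece of a chain has at most two outer edges, however long it is.

**Theorem 3.** *Let $M$ be a closed surface of negative curvature and $\Sigma_0$ any smooth embedded arc. For almost every curve (3) there is $c>0$ such that every Laplace eigenfunction satisfies $\|u\|_{L^2(\Sigma)}\ge c\|u\|_{L^2(M)}$.*

Except in the proof of Theorem 2(ii), we assume from now on that there are no conjugate points within length $T$.

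## 3 Geometry of the Meshes

In this section the $b_{p,c}$ are frozen and probabilities refer to the $a_\alpha$. The estimates therefore apply both to $\Sigma$ and to $\Sigma_p$.

We fix $\varepsilon>0$ and use only edges with $\varepsilon\le\vartheta\le\pi/2-\varepsilon$ whose points are at least $\varepsilon$ from the rim. Such crossings on one ray are separated in time by a positive constant. Constants may depend on $M$, $\Sigma_0$, $T$, $\delta$ and $\varepsilon$.

### 3.1 Variations of the Interface

Suppose that $|y_0-y_i|\ge r'$ for $i=1,\dots,k$, where $r'\le1/2$. With a suitable affine function $L$, the polynomial

$$L(y)\prod_{i=1}^k|y-y_i|^2\tag{6}$$

has any prescribed unit 1-jet at $y_0$ and zero 1-jets at the other points. Its degree is at most $2k+1$ and its coefficients are at most $(r')^{-Ck}$. Thus the height and slope at one point can be varied separately. The next lemma converts this freedom into a probability bound.

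**Lemma 1.** *Let $\Lambda$ be $S^*M$ or a Cartesian power of $\Sigma_0$, with $\dim\Lambda<m$. Let $Z\subset[-1,1]^{N_a}\times\Lambda$, $r>0$, and let $A\ge N_a+m$ be large. Suppose that each point of $Z$ is the center of a coordinate ball of radius $1/A$ carrying a map $\Phi$ into $\mathbb R^m$ such that:*

- *$\|\Phi\|_{C^2}\le A$;*
- *$d\Phi$ at the center has a right inverse of norm at most $A$;*
- *$|\Phi|\le Ar$ at all points of $Z$ in the ball.*

*Then the projection of $Z$ to the cube has outer measure at most $A^{C(N_a+m)}r$.*

*Proof.* We may assume $r<A^{-3}$. Cover $Z$ by $A^{C(N_a+m)}$ balls of radius $A^{-3}$ centered in $Z$. On each doubled ball $d\Phi$ varies by at most $2A^{-2}$, so the set $\{|\Phi|\le2Ar\}$ has volume at most $A^{C(N_a+m)}r^m$. Over every point of the projection, one of these sets contains an $r$-ball of $\Lambda$. Such a ball has volume at least $A^{-Cm}r^{m-1}$, and Fubini's theorem completes the proof. ∎

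### 3.2 Overdetermined Meshes

An edge of a mesh is *interior* if each of its vertices has another edge of the mesh. Otherwise it is an *end edge*.

Let $0\le2r<r'\le1/2$. A mesh is *$(r,r')$-clustered* if the distance between the points of any two of its edges is either at most $r$ or greater than $r'$. Its edges then split into clusters. Let $q$ be the number of clusters without an interior edge. A *triple* consists of three edges at one vertex that lie in three different clusters. The mesh is *overdetermined* if it has $q+1$ triples, each meeting a cluster not met by the preceding ones.

**Lemma 2.** *For $\ell\ge3$, the probability that there is an overdetermined $(r,r')$-clustered mesh with at most $\ell$ edges is at most $r\,(r')^{-\ell^C}$. In particular, it is zero for $r=0$.*

*Proof.* It suffices to treat $r>0$. Fix the abstract tree, the clusters and the triples. Fix also, to a small constant accuracy, the geodesic segments between adjacent edges. There are at most $\exp(\ell^C)$ such choices. Since there are no conjugate points, each segment is now a smooth function of its endpoints, with uniform bounds.

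The unknowns are representative points $y_1,\dots,y_k$ of the clusters, so $\Lambda=\Sigma_0^k$. Put $z_i=(\phi(y_i),y_i)$. We impose two kinds of equations, both satisfied up to $O(r)$.

1. For each triple, the point of its new cluster lies on the geodesic determined by the other two. These are $n$ equations. They involve only the positions $z_i$ and have full rank in the new position.
2. In each cluster with an interior edge, choose one such edge. The velocities of its two rays are determined by the positions, through the segments to adjacent edges. Their difference is bounded away from zero and must be normal to the interface. These are $n$ equations of full rank in the slope $d\phi(y_i)$, and no other slope enters them.

The system is block triangular. It has $n(q+1)+n(k-q)>\dim\Lambda$ equations. Any variation of the positions and slopes can be produced by moving the $y_i$ and adding polynomials (6). Hence the differential has a right inverse of norm at most $A=(r')^{-C\ell}$.

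Only coefficients of degree at most $2\ell+1$ are needed, and there are at most $\ell^C$ of them. Freeze the others and apply Lemma 1. ∎

### 3.3 Repeated Crossing Points

For large $p$ set

$$\ell=\lceil\ln^2p\rceil,\qquad R=\lceil\ln^2\ell\rceil,\qquad r_j=\exp(-e^{jR}),\qquad J=R^{30}+2.\tag{7}$$

Then $r_{j+1}=r_j^{\,e^R}$, and $e^R$ exceeds every fixed power of $\ell$. Moreover, $C^\ell\rho=o(r_{J+R+1})$ for every constant $C$.

Fix an integer $D\ge2$ and $\varkappa>0$. Let $\mathcal F$ be any collection of rays, and of edges between them, for the interface $\Sigma_p$. We require that each ray has at most $D$ edges in $\mathcal F$ and that their points are at least $\varkappa$ apart. An *$R$-mesh* consists of all paths in $\mathcal F$ of length at most $R$ from one ray, its root. The exceptional events below do not depend on the choice of $\mathcal F$.

**Lemma 3.** *Almost surely the following holds for all large $p$. For any $y$, an $R$-mesh has fewer than $R^{14}$ edges whose point is within $r_J$ either of $y$ or of the point of an earlier edge on the path from the root.*

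*Proof.* By Lemma 2 and the Borel–Cantelli lemma, we may assume that for $1\le j\le R^{30}$ no $(r_{j+1},r_j)$-clustered mesh with at most $\ell$ edges is overdetermined.

Suppose that there are $R^{14}$ edges as in the statement. Let $\mathcal S_0$ be the union of their paths from the root. It has at most $R^{15}$ edges, so by the pigeonhole principle it is $(r_{j+1},r_j)$-clustered for some $j\le R^{30}$.

Only two clusters can lack an interior edge: the cluster near $y$, and the cluster of the root edge if the root has degree one. Hence $q\le2$.

Call a vertex of degree at least three a branch vertex. Let $\mathcal S_{i+1}$ be the smallest subtree containing the branch vertices of $\mathcal S_i$. Let $Z_i$ be the set of clusters of the edges of $\mathcal S_i$ at its branch vertices. These sets decrease with $i$. Edges at one vertex lie in different clusters, so $|Z_0|>6$ would give three triples that make $\mathcal S_0$ overdetermined. Thus $|Z_0|\le6$.

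Suppose that $Z_{i+2}=Z_i\ne\emptyset$. Every end edge of $\mathcal S_{i+1}$ meets a branch vertex of $\mathcal S_i$, so its cluster lies in $Z_i=Z_{i+2}$. Every edge of $\mathcal S_{i+2}$ is interior in $\mathcal S_{i+1}$. Therefore $\mathcal S_{i+1}$ has $q=0$ and contains a triple, which is impossible.

It follows that $Z_{12}=\emptyset$, so $\mathcal S_{12}$ is a path or is empty. Each nonempty $\mathcal S_i$ is either a path or is obtained from $\mathcal S_{i+1}$ by attaching at most $D$ paths, of length at most $2R$, to each vertex. Hence $\mathcal S_0$ has at most $(2DR+1)^{13}<R^{14}$ vertices, a contradiction. ∎

We next show that deleting a sparse set of edges removes all repeated points from much longer paths.

**Lemma 4.** *Almost surely, for all large $p$, there is a smooth function $\beta$ on the edges of $\Sigma_p$, with $0\le\beta\le1$ and $\partial^k\beta=O(\rho^{-k})$, such that:*

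*(a) if a path in $\mathcal F$ has at most $2\ell$ edges and $\beta<1$ on all of them, then their points are more than $r_{J+R+1}$ apart;*

*(b) every $R$-mesh has at most $\ell^3$ edges with $\beta>0$.*

*Proof.* An *$r$-loop* is a path $e_0,\dots,e_k$ in $\mathcal F$, with $1\le k<2\ell$, whose first and last points are within $r$. If $r<\varkappa$, then $k\ge2$.

For $J\le j\le J+R$, call an edge *bad of level $j$* if it is an interior edge of an $r_{j+1}$-loop and its point is more than $r_j$ from all other points of that loop. Let $\beta$ equal one on the bad edges and vanish at distance $\rho$ or more from them.

Consider the middle edge of an $r_{j+1}$-loop. If it is not bad of level $j$, the loop contains an $r_j$-loop with $k$ replaced by at most $\lceil k/2\rceil$. Starting from $j=J+R$, this can happen fewer than $R$ times. So every $r_{J+R+1}$-loop contains a bad edge, which proves (a).

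For (b), consider an edge within $\rho$ of a bad edge of level $j$. Continuing the loop from this edge moves its points by at most $C^\ell\rho$. We obtain a path whose end points are within $2r_{j+1}$ and whose other points are more than $r_j/2$ from the point of the given edge. Its edges are oblique with margin $\varepsilon/2$. We still call it a loop.

Suppose that an $R$-mesh contains more than $\ell^2$ such edges. By Lemma 3, we can mark $2d$ of them in succession so that each marked point is also more than $r_j/2$ from

- the earlier points on its own path from the root, and
- all points of the root paths and loops of previously marked edges.

Indeed, these requirements exclude only $O(\ell R^{14})$ edges.

Vary the 1-jet of the interface at one marked point by (6), keeping the jets fixed at the other points of its loop and at the points just listed. To first order, the previous loops do not move. Neither does the part of the current loop on the root side of the marked edge.

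The geodesic on the far side does move. A change of height slides the crossing along the incident ray, which is not parallel to the mirror ray. A change of slope at fixed height turns the mirror ray. We thus obtain a uniformly injective map from the $(n+1)$-dimensional space of jets to the $2n$-dimensional space of variations of an unparametrized geodesic.

The subsequent reflections are local diffeomorphisms of the space of geodesics. The point and direction at the last crossing are coordinates on this space. Since $n+1>n$, some unit jet leaves the $n$ direction coordinates fixed. This jet moves the far end point of the loop by at least $C^{-\ell}$.

For each loop, take a suitable coordinate of the difference of its end points. This gives $2d$ equations in the coefficients and the root ray, satisfied up to $2r_{j+1}$. Their differential is triangular on the chosen variations, and their $C^2$ norm is at most $C^\ell$. The equations are specified by the lengths of the paths, the approximate flight times and the chosen coordinates, for which there are $C^\ell$ possibilities.

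Apply Lemma 1 with $\Lambda=S^*M$, which has dimension $2d-1$, and with $A=r_j^{-C\ell}$. The probability of the configuration is at most $r_{j+1}r_j^{-\ell^C}\le r_1$. This is summable over the levels and over $p$. Since $(R+1)\ell^2\le\ell^3$, part (b) follows. ∎

## 4 Traveling Waves on the Meshes

### 4.1 Transfer Operators

We use the semiclassical calculus [14] with parameter $h$. A covector $\xi$ describes a ray together with a frequency $|\xi|\in(1/4,4)$, and reflections preserve the frequency. Put $U(t)=\exp(-it\sqrt{-\Delta})$.

We recall the standard description of a transversal trace (compare [10]). Microlocally near an edge,

$$U(\cdot)u\big|_{\mathbb R\times\Sigma}=(\cos\vartheta)^{-1/2}(S+S')u+O(h)\|u\|.\tag{8}$$

Here the first factor is understood as a pseudodifferential operator. The operators $S$ and $S'$ are microlocally unitary Fourier integral operators, quantizing the maps from the two rays to the edge.

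The operator $V=S'^*S$ quantizes the reflection. Its principal symbol is intrinsic, so local versions of $V$ agree up to $O(h)$. The operator for the opposite direction is $V^*$. All of this is uniform over the interfaces (3). We build the following calculus for $\Sigma_p$.

A *kernel* is a function $F$ of a path and a frequency. On each tree it is a matrix $F(\gamma',\gamma)$. We call it *tame* if it is supported on paths of length at most $4\ell$, with edges and frequencies in fixed compact sets, and each of its derivatives is $O(h^{-o(1)})$. Both $\rho^{-1}$ and $C^\ell$ are of this size.

Take a fixed fine partition of unity on directed edges and apply it to each edge of a path. This splits $F$ into at most $C^\ell$ terms $F_I$, with $I=(i_1,\dots,i_k)$, each a function of the initial covector. Define

$$\operatorname{Op}F=\sum_IV_{i_k}\cdots V_{i_1}\operatorname{Op}_h(F_I).$$

Apply Egorov's theorem one edge at a time and cancel immediate returns by $V^*V=1+O(h)$. For tame kernels with tame product this gives

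$$\operatorname{Op}F\operatorname{Op}G=\operatorname{Op}(FG)+O(h^{1-o(1)}),\qquad(\operatorname{Op}F)^*=\operatorname{Op}(F^*)+O(h^{1-o(1)}),\tag{9}$$

where the product and adjoint are those of matrices.

If the absolute row sums of $F$ are at most $s_1$ and the absolute column sums at most $s_2$, then

$$\|\operatorname{Op}F\|^2\le(s_1+\rho^{1/2})(s_2+\rho^{1/2})+O(h^{1/2}).\tag{10}$$

To see this, write $F_I=F_I'F_I''$, where $F''_I$ is $(|F_I|^2+\rho^2)^{1/4}$ times a cutoff. Both factors are tame and have squared modulus at most $|F_I|+\rho$. Move $F_I'$ through the reflections. The Cauchy–Schwarz inequality in $I$ and the sharp Gårding inequality then give (10), since $C^\ell\rho\le\rho^{1/2}$.

### 4.2 Invisible Waves

Let $p$ run over an infinite set, and let $u_p$ be unit vectors in the spectral subspaces $1/2\le h\sqrt{-\Delta}\le2$. The sequence is *invisible* if $U(\cdot)u_p\to0$ in $L^2(I\times\Sigma)$ for every compact interval $I\subset(0,T)$. A subsequence has a semiclassical measure. Its projection $\mu$ to $S^*M$ is a probability measure, which we also call invisible.

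By (8) for $\Sigma$, we have $Su_p+S'u_p\to0$ microlocally. The two rays of an edge therefore induce the same measure $\nu$ on $\mathcal E$. That is, for Borel functions $G\ge0$,

$$\int\sum_{e\ni\gamma}G(\gamma,e)\,d\mu(\gamma)=\int\sum_{\gamma\in e}G(\gamma,e)\,d\nu(e).\tag{11}$$

Restriction to $\Sigma$ equals the shift $w(x,y)\mapsto w(x+\psi_p(y),y)$ followed by restriction to $\Sigma_p$. The shift has symbol $\exp(i\xi_x\psi_p/h)$, whose derivatives are $O(h^{-o(1)})$ at bounded frequencies. For an edge $e$ of $\Sigma_p$ directed from $\gamma$ to $\gamma'$, we obtain microlocally near $\gamma'$

$$u_p=V\operatorname{Op}_h(m_e)u_p+o(1),\qquad m_e=-\exp\frac{i(\xi_x-\xi_x')\psi_p(y)}h.\tag{12}$$

Here $\xi_x$ and $\xi_x'$ are the $x$-components of the two covectors at the crossing. Their difference is bounded away from zero on compact sets of edges. Reversing the edge replaces $m_e$ by its inverse. We write $m$ for the product of the $m_e$ along a path.

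### 4.3 Contraction Estimate

Fix countable families of smooth compactly supported functions with values in $[0,1]$: weights $\omega$ on $(0,T)\times T^*\Sigma_0$ and cutoffs $g$ on $S^*M$. We choose them so that, for any compact set and any neighborhood of it, some member equals one near the set and is supported in the neighborhood.

For rational $\sigma\in(0,1]$ and an integer $D\ge2$, consider these conditions for $\Sigma$:

- **(A1)** $\operatorname{supp}\omega\subset\mathcal E$, and no ray has more than $D$ edges in $\operatorname{supp}\omega$.
- **(A2)** On each ray of $\operatorname{supp}g$, these edges have distinct points.
- **(A3)** There are a neighborhood of $\operatorname{supp}g$ and a compact set $\mathcal K$ in the interior of $\{\omega=1\}$ such that every mesh with $N$ vertices, all in that neighborhood, has at least $\sigma N$ outer edges in $\mathcal K$.

Let $P$ be the symmetric Markov kernel that crosses an edge $e$ with probability $\omega(e)/(2D)$ and otherwise stays in place.

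**Proposition 1.** *There is $\theta_1=\theta_1(\sigma,D)<1$ with the following property. Almost surely, whenever (A1)–(A3) hold, every invisible measure satisfies*

$$\int g\cdot Pg\,d\mu\le\theta_1\,\mu(\operatorname{supp}g).\tag{13}$$

*Proof.* **Step 1: the walk on the trees.** Let $\mathcal F$ consist of the rays in $\operatorname{supp}g$ and the edges of $\Sigma_p$ in $\operatorname{supp}\omega$ between them. By compactness, (A1) and (A2) put $\mathcal F$ in the setting of Section 3.3 for large $p$, with some rational $\varepsilon$ and $\varkappa$. There are countably many choices of all the data, so we fix them.

Form $P$ for $\Sigma_p$, and let $Q(\gamma',\gamma)=g(\gamma')P(\gamma',\gamma)g(\gamma)$. A mesh in $\mathcal F$ of diameter at most $2\ell$ is within $C^\ell h^{1/2}$ of a mesh for $\Sigma$. By (A3), it has at least $\sigma N$ outer edges of weight one.

Cheeger's inequality [17] now gives $\sum_e\omega(e)|dG(e)|^2\ge\sigma^2(2D)^{-1}\|G\|^2$ for functions $G$ supported within $\ell$ steps of a vertex in $\mathcal F$. Here $dG(e)$ is the difference across $e$. Since $P$ is a nonnegative operator,

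$$Q^t(\gamma',\gamma)\le\theta^t\quad(0\le t\le\ell),\qquad\theta=1-\frac{\sigma^2}{4D^2}.\tag{14}$$

These properties and the conclusions of Lemma 4 concern $\Sigma_p$ only. We condition on all coefficients except the $b_{p,c}$ of level $p$, and assume that they hold.

Let $Q'$ be $Q$ with its off-diagonal entries multiplied by $1-\beta$. Let $0\le\zeta\le1$ be a frequency cutoff equal to one near $[1/2,2]$. Put

$$X=\operatorname{Op}(\zeta mQ),\qquad X'=\operatorname{Op}(\zeta mQ'),$$

where $\zeta m$ multiplies entrywise. By (9), we may replace these compact operators by their Hermitian parts.

**Step 2: independent phases.** Phases cancel when a walk retraces an edge. Thus $(X')^\ell$ equals $\operatorname{Op}(\zeta^\ell m(Q')^\ell)$ up to $O(h^{1/2})$. The diagonal of this kernel is at most $\theta^\ell$. Let $F$ be its off-diagonal part. On a path with $k$ edges, mark edge number $\lceil k/2\rceil$, and call its point $y_*$.

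Split $F$ by the partition of unity $\prod_i\chi_{c_i}(y_i)$, where the $y_i$ are the points of the path. Let $c_*$ be the index of the marked edge. Choose an auxiliary random set $B\subset\mathbb Z^K$, including each index independently with probability $1/\ell$.

Retain a term if $c_*\in B$ and no other element of $B$ is within sup-distance two of any $c_i$. This has probability at least $1/(C\ell)$. Divide each retained term by that probability, and let $F_c$ be the sum of those with $c_*=c$. The kernels $F_c$ are tame, and

$$F=\mathbb E_B\sum_cF_c,\qquad|F_c|\le C\ell\,(Q')^\ell\,\chi_c(y_*).\tag{15}$$

Fix $B$. On $\operatorname{supp}\chi_c$, the function $\psi_p$ depends only on the block of coefficients $b_{p,c'}$ with $|c'-c|_\infty\le1$. The blocks of the nonzero $F_c$ are disjoint. By the retention rule and Lemma 4(a), the phases of unmarked edges involve none of these blocks.

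Freeze all coefficients outside the blocks. The operators $Y_c=\operatorname{Op}F_c$ are then independent. At each point some $\chi_{c'}$ is at least $2^{-K}$, so (3) and (12) give $|\mathbb E\,m_e|\le C\rho$ for the marked edge. By (10), $\|\sum_c\mathbb EY_c\|\le C\rho^{1/2}$.

**Step 3: the variance.** Fix a vertex $o$ and an edge $e$, the $i$-th edge on the way from $o$. Consider the paths between $o$ and other vertices $\gamma$, in either fixed direction, whose marked edge is $e$.

These paths have length at most $2i$, so by (14) their total weight is at most $D^{2i+1}\theta^\ell$. Also, a walk from $o$ to such a $\gamma$ visits the far end of $e$ at some time $t\ge i$. The total weight is therefore at most $\ell\theta^i$. Taking the smaller bound, we find $\theta_0\in(\theta,1)$, depending only on $\theta$ and $D$, such that

$$\sum_{\gamma:\ e\text{ is marked}}Q^\ell(o,\gamma)\le D\ell\,\theta_0^\ell.\tag{16}$$

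A term of the matrix $\sum_cF_c^*F_c$ consists of two paths with a common end, whose marked points lie in the same $\operatorname{supp}\chi_c$. By Lemma 4(a), their marked edges coincide in the tree. By (15) and (16), the absolute row and column sums of this matrix are at most $C\ell^3\theta_0^\ell$. The same holds for $\sum_cF_cF_c^*$. There are only $h^{-o(1)}$ nonzero $F_c$, so (9) and (10) give

$$\Big\|\sum_cY_c^*Y_c\Big\|+\Big\|\sum_cY_cY_c^*\Big\|\le C\ell^3\theta_0^\ell$$

for every value of the coefficients. This also bounds each $\|Y_c\|^2$.

We use the matrix Bernstein inequality [15, Theorem 6.1.1] in the following form. If independent centered $N\times N$ matrices have norms at most $s$, and both variance matrices of their sum have norms at most $s^2$, then the expected norm of the sum is at most $Cs\ln(2N)$.

Up to negligible errors, our operators act on the subspace $h\sqrt{-\Delta}\le5$, of dimension $O(h^{-d})$. Apply the inequality to $Y_c-\mathbb EY_c$, then average over the frozen coefficients and over $B$. We obtain

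$$\mathbb E\|X'\|^\ell=\mathbb E\|(X')^\ell\|\le Cp\,\ell^2\theta_0^{\ell/2}.$$

Put $\theta_1=\theta_0^{1/4}$. The probability that $\|X'\|>\theta_1$ is at most $Cp\ell^2\theta_0^{\ell/4}$, which is summable in $p$. Hence, almost surely, $\|X'\|\le\theta_1$ for all large $p$.

**Step 4: restoring the deleted edges.** The matrix $(Q-Q')Q^{R-1}$ has row sums at most one. By Lemma 4(b) and (14), its column sums are at most $2\ell^3\theta^{R-1}$. Hence

$$\|(X-X')X^{R-1}\|\le C\ell^{3/2}\theta^{R/2}.$$

Suppose that $\|X\|\ge\theta_1$, and let $u$ be a unit eigenvector whose eigenvalue has modulus $\|X\|$. Since $\theta_1\ge\theta^{1/4}$, we get $\|(X-X')u\|\le C\ell^{3/2}\theta^{R/4}$, which tends to zero by (7). Therefore $\limsup\|X\|\le\theta_1$.

For an invisible sequence, (12) gives $\langle Xu_p,u_p\rangle\to\int g\cdot Pg\,d\mu$. On both sides of $X$ we may insert any cutoff $\tilde g$ equal to one near $\operatorname{supp}g$. The limit is thus at most $\theta_1\int\tilde g^2d\mu$. Shrinking the support of $\tilde g$ proves (13). ∎

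## 5 Solution of the Control Problem

### 5.1 Sets of Rays with Three Crossings

For a compact set $\mathcal K_0\subset\mathcal E$ and a Borel set $A$ of rays, let $\mathcal E_A$ be the set of edges in $\mathcal K_0$ with both rays in $A$.

**Proposition 2.** *Almost surely the following holds for all $\mathcal K_0$ and $A$. If each ray of $A$ has edges of $\mathcal E_A$ at three distinct points, then $\mu(A)=0$ for every invisible measure $\mu$.*

*Proof.* We first show, by mass transport [17], that on $\mu$-almost every ray of $A$ all edges of $\mathcal E_A$ have distinct points. Call a directed edge *active* if it begins a path in $\mathcal E_A$ whose last two edges have the same point.

No ray has three outgoing active edges at distinct points. Their paths would form a mesh with $q=0$ and one triple, and Lemma 2 with $r=0$ excludes this almost surely. So every ray of $A$ has an inactive outgoing edge.

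An incoming edge is active whenever a different edge at that ray is active in the outgoing direction. If there is one active outgoing edge, there are thus at least two active incoming ones. If there are several, all incoming edges are active. An incoming edge is also active if its point is repeated on the ray.

Active incoming edges are therefore at least as numerous as active outgoing ones, and strictly more numerous on a ray with a repeated point. By (11), the two counts have the same finite integral. This proves the claim.

Now suppose that $\mu(A)>0$. Let $D$ bound the number of edges per ray in a fixed compact neighborhood of $\mathcal K_0$. Given $\eta>0$, choose a compact $\mathcal K'\subset\mathcal E_A$ with $\nu(\mathcal E_A\setminus\mathcal K')<\eta$. Choose a compact $A'\subset A$ with $\mu(A\setminus A')<3\eta$, such that on each ray of $A'$ the edges of $\mathcal E_A$ lie in $\mathcal K'$ and have distinct points.

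Take $\omega=1$ near $\mathcal K'$, and then $g=1$ near $A'$, with sufficiently small supports. Conditions (A1) and (A2) hold by compactness. We may also arrange that

$$\nu(\operatorname{supp}\omega\setminus\mathcal K')<\eta,\qquad\mu(\operatorname{supp}g\setminus A')<\eta.$$

Every ray near $\operatorname{supp}g$ has three edges in a fixed compact subset of the interior of $\{\omega=1\}$. A mesh with $N$ such vertices has at least $3N-2(N-1)>N$ outer edges in that subset. So (A3) holds with $\sigma=1$.

We have $g\cdot Pg=1$ on each ray of $A'$ whose edges in $\operatorname{supp}\omega$ all lead to $A'$. By (11), the other rays of $A'$ have measure $O(D\eta)$. Inequality (13) becomes

$$\mu(A)-O(D\eta)\le\theta_1(\mu(A)+\eta).$$

Since $\theta_1<1$ does not depend on $\eta$, this is a contradiction. ∎

### 5.2 Controllability

*Proof of Theorems 1 and 2(i).* We first check that there is no invisible measure. Under the hypothesis of Theorem 1, compactness gives a set $\mathcal K_0$ for which Proposition 2 applies with $A=S^*M$. Under the hypothesis of Theorem 2(i), take $g=1$ and $\omega=1$ near $\mathcal K$. The absence of geodesic loops gives (A2), and (13) would read $1\le\theta_1$.

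By a diagonal argument, there are a compact interval $I\subset(0,T)$ and a constant $C$ such that

$$\|u\|\le C\|U(\cdot)u\|_{L^2(I\times\Sigma)}\tag{17}$$

for all large $p$ and all $u$ in the subspace $1/2\le h\sqrt{-\Delta}\le2$. Complex conjugation gives the same bound for $U(-t)$.

Let $w$ be a free wave with data $W\in H^{-1}\times H^{-2}$. Its trace is a distribution in time with values in $L^2(\Sigma)$. Choose a smooth $\varphi$ supported in $[1/2,2]$ with $\sum_{p\in\mathbb Z}\varphi^2(2^{-p}\tau)=1$ for $\tau>0$. Choose $\eta\in C_c^\infty(0,T)$ equal to one near $I$. Apply (17) to the half-waves

$$\varphi(\pm hD_t)w=\varphi(\pm hD_t)(\eta w)+\varphi(\pm hD_t)((1-\eta)w).$$

For $t\in I$, the time kernel of the last term is rapidly decreasing and $O(h^\infty)$ with all derivatives. Integrating by parts in each eigenmode bounds this term in $H^1(M)$ by $Ch\|W\|_{H^{-1}\times H^{-2}}$. Summing squares over $p$ yields

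$$\|W\|_{L^2\times H^{-1}}\le C\|w\|_{L^2((0,T)\times\Sigma)}+C\|W\|_{H^{-1}\times H^{-2}}.\tag{18}$$

We remove the last term as in [4]. By (18), the waves with zero trace on $(0,T)\times\Sigma$ form a finite-dimensional space invariant under $\partial_t$. If this space is nonzero, some eigenfunction vanishes on $\Sigma$.

That event has probability zero. Nodal sets have measure zero, so evaluation at almost every $k$-tuple of points of $M$ is injective on a given $k$-dimensional eigenspace. For distinct $y_1,\dots,y_k$, the heights $\phi(y_i)$ have a joint density by (6). Fubini's theorem and the countability of the spectrum prove the assertion.

If (2) failed, there would be normalized data whose traces tend to zero. By (18) and compactness, a weak limit would be a nonzero wave with zero trace. Hence (2) holds. ∎

*Proof of Theorem 2(ii).* Place a normalized coherent state on one ray of the mesh. Define states on the other rays successively by $u_{\gamma'}=-Vu_\gamma$, using the operators of $\Sigma$ itself. The rays are distinct, so $u=\sum_\gamma u_\gamma$ satisfies $\|u\|^2\to N$ as $h\to0$.

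By (8), the traces cancel at the edges of the mesh. Every other contact contributes a trace of squared norm at most $1/\cos\vartheta+o(1)$. Indeed, (8) requires only transversality, and the interface and the time interval can be extended slightly.

Each of these traces concentrates at one covector of $\mathbb R\times\Sigma$, and at most two contacts share a covector. The squared norm of the total trace is therefore at most $2\sum1/\cos\vartheta+o(1)$. Now (2) gives (5). ∎

### 5.3 Eigenmodes on Negatively Curved Surfaces

We use the theorem of Dyatlov, Jin and Nonnenmacher [16]: on a closed connected surface of negative curvature, every semiclassical measure of eigenfunctions has full support in $S^*M$.

*Proof of Theorem 3.* There are no conjugate points, so Proposition 2 holds almost surely for all integer $T$. Almost surely, no eigenfunction vanishes on $\Sigma$. Also, $\Sigma$ almost surely avoids the countable set of transversal intersections and self-intersections of closed geodesics.

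If the bound fails, there are normalized eigenfunctions with eigenvalues tending to infinity and traces tending to zero. A subsequence gives a measure $\mu$ that is invisible for every $T$, invariant under the geodesic flow, and of full support.

Suppose that a closed geodesic of positive mass crosses $\Sigma$ obliquely. By (11), its mirror geodesic also has positive mass, and is therefore closed. We have excluded this. Hence $\nu$-almost every edge joins rays in the set $A_0$ of rays on non-closed geodesics.

Let $\mathcal K_0$ consist of the edges with $1\le t\le T-1$ whose point and covector lie in a fixed compact set of oblique data with nonempty interior. Full support and flow invariance give $\nu(\mathcal E_{A_0})\ge cT$ for large $T$.

Let $A_{k+1}$ consist of the rays of $A_k$ having edges of $\mathcal E_{A_k}$ at three distinct points. Degrees are finite, so Proposition 2 applies to $\bigcap_kA_k$ and shows that it is null. Almost every edge is thus deleted at some step, together with a ray that has at most two crossing points left. By (11),

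$$\nu(\mathcal E_{A_0})\le2N(T),$$

where $N(T)$ is the largest number of visits of a non-closed geodesic to one point within time $T$.

At any point there are at most $C_L$ geodesic loops of length at most $L$. A non-closed geodesic traverses each of them at most once. Hence $N(T)\le C_L+1+T/L$ for every $L$, so $N(T)=o(T)$. This contradicts the lower bound $cT$. ∎

### 5.4 Example of Interface Design

The crossing condition of Theorem 1 can be met on every $M$ and for every $T>0$. Cover $S^*M$ by finitely many small compact sets. For each set, choose a one-parameter family of caps of small concentric geodesic spheres that all its rays cross obliquely.

Treat the sets in turn. Small spheres contain no geodesic arcs, so each ray of the current set crosses infinitely many caps away from the pieces already chosen. By compactness, finitely many compact pieces of these caps, disjoint from the earlier pieces, give each of its rays three crossings. Overlapping pieces of one cap can be merged into a domain with smooth rim.

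The union of all the pieces is an interface $\Sigma_0$. If there are no conjugate points within length $T$ and $\delta$ is small, almost every deformation (3) of it controls the body in time $T$.

## 6 Conclusions

The control of waves by a scalar force on an interface has been studied for closed manifolds of dimension at least two. In the absence of conjugate points within the horizon, three oblique crossings at distinct points on every ray give exact controllability for almost every interface (3). When geodesic loops are absent as well, a uniform surplus on the meshes suffices, and a weighted surplus is necessary for every interface. On closed negatively curved surfaces, almost every deformation of any arc detects all eigenmodes with one constant.

The proof does not identify an individual controlling interface, and it gives no explicit bound on the control cost. It does not assert that the intermediate states have finite energy. Bodies with a boundary and horizons containing conjugate points are not covered.
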